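# Polynomial-time learning of a class of deep representations with time-series privileged information

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome is predicted from the start of a time series, the later measurements can still be used for training. Known comparisons with classical learning in latent linear-Gaussian systems require the representation that maps observations to latent states to be given up to a linear transform. We show that the time series can be used to find the representation, and that it changes what can be learned in polynomial time.

We consider well-conditioned invertible networks with a fixed number of square leaky-ReLU layers followed by one ReLU layer of any width. We assume that the units are in general position and that the baseline covariates satisfy a moment bound and an isoperimetric inequality, as Gaussian covariates do. If the system is observed without measurement noise at a sufficiently high polynomial rate, our algorithm reaches excess risk $\varepsilon$ in polynomial time. Conversely, if worst-case lattice problems are hard for quantum computers, no polynomial-time learner without privileged information reaches excess risk $1/4$ on this class. Under the same assumption, privileged learners also fail when the series is sampled too coarsely.

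## 1 Introduction

Many predictions are made at a baseline visit and concern an outcome at a fixed later time. Training records often include what happened in between. These measurements are *privileged* (Vapnik and Vashist, 2009): a learning algorithm may use them, but the predictor it returns may not.

Karlsson et al. (2022) proved that, in linear-Gaussian systems, a learner using privileged time series is never worse in expectation than least squares on the baseline data. Jung and Johansson (2022) extended this to systems whose latent state is a nonlinear function $\Phi$ of the observations. Their comparison assumes that $\Phi$ is known up to a linear transform, so the nonlinear part of the problem is solved in advance.

For unknown $\Phi$, Jung and Johansson prove consistency of a random feature method in noiseless systems. They also report experiments in which privileged data help neural networks recover the latent state. They leave guarantees for deep networks open, and they point to the lack of a lower bound for classical learners that exceeds an upper bound for a privileged one.

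We address both questions by taking computation into account. A network of polynomial size with bounded weights can be learned from polynomially many baseline–outcome pairs if running time is unlimited. The difficulty is to find it. A time series helps because the covariance of its increments jumps whenever a hidden unit switches on or off. These jumps expose the units one at a time.

**Contributions.** We study finely sampled latent linear-Gaussian systems in which $\Phi$ is an unknown, well-conditioned invertible network with $L$ square layers and one wide layer (Section 2).

- We show how to read the local effect of a single hidden unit from a trajectory (Section 3.1).
- For every fixed $L$, we give a polynomial-time learner under isoperimetry and general position (Section 3.2). The baseline distribution is unknown, no warm start is needed, and units may be rarely or never active.
- Assuming quantum hardness of lattice problems, we prove that every polynomial-time classical learner fails on the same class. So does every polynomial-time privileged learner with too few time points (Section 3.3).

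## 2 Prediction and privileged information with an unknown network representation

We observe $m$ independent copies of $(X_1,\dots,X_T,Y)$, where $X_t\in\mathbb R^d$, $d\ge2$ and $Y\in\mathbb R$. The target is $h(x)=\mathbb E[Y\mid X_1=x]$. A predictor $\hat h$ has excess risk
$$\mathcal E(\hat h)=\mathbb E\big[(\hat h(X_1)-h(X_1))^2\big].$$
A *privileged* learner may use all the training data. A *classical* learner sees only the pairs $(X_1,Y)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $t_+=\max(t,0)$. One known number $K\ge d$ bounds all sizes and condition numbers.

### 2.1 Latent dynamics and representation

**Assumption 1 (Latent linear-Gaussian system on a fixed horizon).** For a bijection $\Phi$ of $\mathbb R^d$, the states $Z_t=\Phi(X_t)$ satisfy
$$Z_{t+1}=A_t^\top Z_t+\epsilon_{t+1},\qquad \epsilon_t\sim\mathcal N(0,I/T),\qquad \|A_t-I\|\le K/T,\qquad Y=\beta^\top Z_T+\epsilon_Y .$$
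The noise terms are centered Gaussian and independent of each other and of $X_1$. With $\theta=A_1\cdots A_{T-1}\beta$, we have $|\theta|\le K$ and $\mathrm{Var}(Y\mid X_1)\le K$.

This is the model of Jung and Johansson (2022) with equal latent and observed dimensions. It is scaled so that increasing $T$ samples a fixed follow-up period more finely. It gives $h=\theta^\top\Phi$.

**Assumption 2 (Network representation).** Set $y^0=x$ and $p^\ell=W_\ell y^{\ell-1}+b_\ell$ for $\ell=1,\dots,L+1$, with $|b_\ell|\le K$.

- For $\ell\le L$, $W_\ell$ is $d\times d$ and $\|W_\ell\|,\|W_\ell^{-1}\|\le K$. Unit $i$ outputs $y_i=p_i$ if $p_i\ge0$ and $y_i=\alpha_ip_i$ otherwise. Here $\alpha_i\in[1/K,K]$ and $|\alpha_i-1|\ge1/K$.
- Layer $L+1$ has $n\le K$ units, $y^{L+1}=(p^{L+1})_+$, and
$$\Phi(x)=V_0y^L+Vy^{L+1}+c_0 .$$
The rows of $W_{L+1}$ and the columns of $V$ have norms in $[1/K,K]$, and $\|V_0\|,|c_0|\le K$. The map $y^L\mapsto\Phi$ is a $K$-bi-Lipschitz bijection of $\mathbb R^d$.

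All weights, biases and slopes are unknown. We index the units of all layers by a single subscript. A derivative $\partial/\partial y_i$ treats the outputs of the layer of $i$ as inputs to the rest of the network.

### 2.2 Baseline distribution and general position

**Assumption 3.** The law $\mu$ of $X_1$ satisfies $\mathbb E|X_1|^4\le K^4$ and the following, for all $r\in(0,1]$.

- **(I)** $\mu(|f|\le r)\ge (r/K)\min\{\mu(f\ge0),\mu(f\le0)\}$ for every 1-Lipschitz $f$.
- **(G1)** $\mu(|p_i|\le r)\le Kr^{1/2}$ for every unit, and $\mu(|p_i|\le r,\ |p_j|\le r)\le Kr^{3/2}$ for $i\ne j$.
- **(G2)** $\mu(|\partial p_j/\partial y_i|\le r)\le Kr^{1/2}$ whenever $i$ lies in an earlier layer than $j$.

Condition (I) rules out populations made of well-separated clusters. It holds for all log-concave laws, including degenerate ones, with a constant proportional to $1+(\mathbb E|X_1|^2)^{1/2}$ (Appendix B). Condition (G1) says that two units rarely switch together, and (G2) says that earlier units influence later ones. The last two conditions are generic in the sense of smoothed analysis (Spielman and Teng, 2004).

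**Proposition 1.** Fix any $\mu$. Let the entries of all $W_\ell$ and $b_\ell$ be independent, with densities at most $1/\eta$ for some $\eta\le1$. There is $C=C(L)$ such that the following event has probability at most $\varepsilon$: Assumption 2 holds, but (G1) or (G2) fails with constant $K^C/(\eta^2\varepsilon)$.

This covers Gaussian perturbations of inverse-polynomial size of a fixed network, provided the perturbed network still satisfies Assumption 2. The proof is in Appendix B.

## 3 Computationally efficient learning with time-series privileged information

### 3.1 Reading a switch from a trajectory

Let $x$ be a point at which no pre-activation vanishes, and let $j$ be a unit. Put $s=\operatorname{sgn}p_j(x)$. Let $\kappa_j=1-\alpha_j$ in the square layers and $\kappa_j=1$ in the last layer. The *record* of $j$ at $x$ is $\mathsf r_j(x)=(x,w,u,a)$, where
$$w=-s\frac{\nabla p_j}{|\nabla p_j|},\qquad u=\kappa_j|\nabla p_j|\,(D\Phi)^{-1}\frac{\partial\Phi}{\partial y_j},\qquad a=\frac{|p_j|}{|\nabla p_j|},\tag{1}$$
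all evaluated at $x$. Any tuple $\mathsf r=(x,w,u,a)$ defines an affine function $f_{\mathsf r}(x')=w^\top(x'-x)-a$.

Suppose $j$ is the only unit that switches near $x$. It then switches on the hyperplane $\{f_{\mathsf r}=0\}$. We call the side containing $x$ the *near* side and the other the *far* side. The increments of $X$ have different covariances per unit time, $G_{\rm near}$ and $G_{\rm far}$, on the two sides. Lemma 1 in Appendix A shows that $u=U(w,G_{\rm near},G_{\rm far})$, where
$$U(w,G,G')=\sqrt{\frac{w^\top Gw}{w^\top G'w}}\;\frac{Gw}{w^\top Gw}-\frac{G'w}{w^\top G'w}.\tag{2}$$

A Brownian path that reaches a hyperplane crosses it many times, so the crossing points determine $w$. Algorithm 1 uses this on a short initial window of one series. The window has $N$ blocks, each with $\lfloor\tau T/N\rfloor$ steps and duration $\Delta=\lfloor\tau T/N\rfloor/T$.

> **Algorithm 1: Estimating a record.** Parameters $\tau,N,\chi$, with $\omega=\chi\sqrt\tau$.
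>
> 1. For $k=0,\dots,N-1$, let $\xi_k$ be the first point of block $k$, and let $G_k=\Delta^{-1}\sum_{t\in\text{block }k}(X_{t+1}-X_t)(X_{t+1}-X_t)^\top$. *Flag* $k\in\{1,\dots,N-2\}$ if $\|G_{k-1}-G_{k+1}\|>\chi$.
> 2. Stop without output unless there are between $1$ and $N^{5/8}$ flags. Let $\bar\xi$ be the mean of the flagged $\xi_k$, and let $H=\sum_{k\text{ flagged}}(\xi_k-\bar\xi)(\xi_k-\bar\xi)^\top$. Stop unless the second smallest eigenvalue of $H$ is at least $\omega^2$.
> 3. Let $\hat w$ be a unit eigenvector for the smallest eigenvalue, and put $\hat f(x')=\hat w^\top(x'-\bar\xi)$. Choose the sign so that $\hat f(X_1)\le0$. Let $k^*$ maximize $\hat f(\xi_k)$ over all blocks. Stop unless $\hat f(\xi_{k^*})\ge\omega$.
> 4. Return $\big(X_1,\ \hat w,\ U(\hat w,G_0,G_{k^*}),\ -\hat f(X_1)\big)$.

### 3.2 Removing one layer at a time

A record does not name the unit or the layer that produced it. To sort records, we use their *coupling*
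$$\mathrm{cp}(\mathsf r,\mathsf r')=|w^\top u'|+|w'^\top u| .$$
Records of different units in the first square layer have zero coupling, wherever they were collected. By (G2), their coupling with records from other layers is bounded away from zero with high probability. A single first-layer record therefore identifies all the others, and we can afford to guess it.

A set $S$ of records defines the map
$$R_S(x)=x+\sum_{\mathsf r\in S}u_{\mathsf r}\,f_{\mathsf r}(x)_+ .$$
For the correct $S$, this map reproduces the layer up to an affine transform. We then move the remaining records into the new coordinates and repeat. The *transport* of $(x,w,u,a)$ by a map $R$ with Jacobian $J$ at $x$ is $(R(x),J^{-\top}w,Ju,a)$.

> **Algorithm 2: Privileged layer peeling.** Parameters are specified in Appendix A.
>
> 1. For $\ell=1,\dots,L+1$, run Algorithm 1 on $M_\ell$ fresh series. Call the list of outputs $\mathcal L_\ell$.
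> 2. For $\ell=1,\dots,L$, create one branch with $S_\ell=\emptyset$ and one branch for each seed in $\mathcal L_\ell$. Starting from the seed, scan $\mathcal L_\ell$ and add a record to $S_\ell$ if its coupling with every current member is below $\gamma^2$. Transport all later lists by $R_{S_\ell}$. Discard the branch if a Jacobian is singular or undefined.
> 3. On each branch, put $\hat F=R_{S_L}\circ\dots\circ R_{S_1}$ and form the features
> $$\psi(x)=\Big(1,\ \hat F(x),\ \big(f_{\mathsf r}(\hat F(x))_+\big)_{\mathsf r\in\mathcal L_{L+1}}\Big)\mathbf 1\{|x|\le B\},$$
> clipping each coordinate to $[-\Gamma,\Gamma]$.
> 4. On fresh pairs $(X_1,Y)$, minimize the squared error of $v^\top\psi(X_1)$ over all branches and all $|v|\le\Gamma$. Return the minimizer $\hat h$.

**Theorem 1.** For every $L\ge0$ there is an exponent $E_L$ with the following property. Let Assumptions 1–3 hold, let $\varepsilon\in(0,1/2)$, and suppose $m,T\ge(K/\varepsilon)^{E_L}$. Then Algorithm 2 uses at most $T(K/\varepsilon)^{E_L}$ arithmetic operations and, with probability at least $1-\varepsilon$,
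$$\mathcal E(\hat h)\le\varepsilon .$$
On the same event, one of the feature maps in step 3, which are built without outcomes, satisfies $\mathbb E|\Phi(X_1)-\Theta\psi(X_1)|^2\le\varepsilon$ for some matrix $\Theta$.

*Proof sketch.* By (I), a unit that often takes both signs switches within a window of length $\tau$ with probability at least of order $\tau^{1/2}$. By (G1), two units come close to switching in the same window with probability at most of order $\tau^{3/5}$. For small $\tau$ we can therefore observe every relevant unit without ever observing two together.

On the branch with correct seeds, each step removes one layer. Units that were missed almost always have one sign, so they act linearly. We take $M_1\gg M_2\gg\dots$ so that this also holds at all records used later. After $L$ steps, the last layer is fitted by linear regression. Appendix A gives the full proof. ∎

**Remarks.** The algorithm never estimates the transitions $A_t$, which may change at every step. It uses only a short initial part of each privileged series. The exponent $E_L$ does not depend on the dimension or the width, but it is large and grows with $L$.

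### 3.3 Hardness without a finely sampled time series

We use the following standard conjecture.

**Lattice assumption.** No polynomial-time quantum algorithm approximates the shortest vector problem GapSVP within any polynomial factor.

A polynomial-time learner may return any predictor that can be evaluated in polynomial time.

**Theorem 2.** Suppose the lattice assumption holds. Let $T=T(d)\ge1$ be polynomially bounded and efficiently computable. There is a family of systems satisfying Assumptions 1–3 with
$$L=0,\qquad X_1\sim\mathcal N(0,I_d),\qquad A_t=I,\qquad n\le K=O(d\sqrt T),$$
such that no polynomial-time learner, given samples of $(X_1,\dots,X_T,Y)$, achieves $\mathcal E(\hat h)\le1/4$ with probability at least $2/3$ on every member.

*Proof sketch.* The representation adds a triangle wave along a hidden direction to one coordinate. Li, Zadik and Zampetakis (2024) showed that such periodic functions are hard to learn from independent examples, by reduction from continuous learning with errors (CLWE). Sums of CLWE samples give the phase of the wave along a whole random walk, provided each step spans many periods. We can thus simulate entire trajectories, and the transition noise hides the simulation error. See Appendix C. ∎

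**Corollary 1 (Separation).** Under the lattice assumption, there is a family satisfying Assumptions 1–3, with standard Gaussian baseline covariates and $K,T$ polynomial in $d$, on which:

1. Algorithm 2 runs in polynomial time and has excess risk at most $1/d$ with probability at least $1-1/d$;
2. no polynomial-time classical learner has excess risk at most $1/4$ with probability at least $2/3$ on every member.

*Proof.* Take the networks and outcome model that Appendix C constructs for $T=1$, and run them with $T=\lceil(Kd)^{E_0}\rceil$. The first claim is Theorem 1. A pair $(X_1,Y)$ from this system is obtained from a pair for $T=1$ by adding independent $\mathcal N(0,1-1/T)$ noise to $Y$. Theorem 2 gives the second claim. ∎

**Remarks.** Taking $T$ to be a large power of $d$ in Theorem 2 shows that, for each fixed $c>0$, $K^{2-c}$ time points do not suffice in general. Under the lattice assumption, a polynomial sampling rate is therefore necessary in Theorem 1.

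The obstacle is computational. The hard family is indexed by a unit vector, and least squares over an exponentially large net of such vectors learns it from polynomially many pairs.

## 4 Related work

**Privileged information.** Pechyony and Vapnik (2010) obtain faster rates for privileged empirical risk minimization under special conditions. Sharoni and Sabato (2023) and Provodin et al. (2024) examine the limits of such arguments, and Bokov et al. (2026) give a PAC-Bayesian analysis. These results are statistical, as are those of Karlsson et al. (2022) and Jung and Johansson (2022).

Computational benefits of richer training data are known in other models, including random-walk examples (Bshouty et al., 2005), supervision of intermediate steps (Wies et al., 2023) and multimodal learning (Lu, 2024; Karchmer, 2024). Here the additional data are unlabeled later values of the covariates. We know of no earlier computational separation for latent linear-Gaussian systems.

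**Nonlinear ICA.** Singer and Coifman (2008) observed that local covariances of an observed diffusion determine $JJ^\top$, where $J$ is the Jacobian of the mixing map. This is our starting point. Temporal structure gives identifiability in many models (Hyvärinen and Morioka, 2016; Wang et al., 2026), and Jiang (2026) studies sample complexity. Our concern is running time polynomial in the dimension. The rank-one relation between Jacobians across a plane is the classical Hadamard jump condition (see Ball and James, 1987).

**Extracting networks from queries.** Locating switching surfaces and removing layers in order are ideas from Rolnick and Kording (2020) and Carlini et al. (2020), developed further by Canales-Martínez et al. (2024). Daniely and Granot (2023) prove polynomial-time extraction for a class with two hidden layers in general position. Our last step, regression on a list containing the relevant units, follows Chen, Klivans and Meka (2021). Those algorithms choose their inputs and read the outputs. Ours does neither, and relies instead on invertibility and the latent dynamics.

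**Hardness.** CLWE is due to Bruna et al. (2021), and Song, Zadik and Bruna (2021) applied it to periodic neurons. The periodic ReLU construction and the use of Gaussian noise to hide CLWE errors come from Li et al. (2024). The case $T=1$ of Theorem 2 is essentially their result placed inside an invertible map. Our addition is the extension to trajectories.

## 5 Discussion

For the networks studied here, and under the lattice assumption, privileged time series turn an intractable prediction problem into a tractable one. The sampling rate matters: the same networks can be hard to learn from a coarse series and learnable in polynomial time from a finer one.

The results have clear limits. Theorem 1 needs fixed depth, square inner layers, equal latent and observed dimensions, and observations without measurement noise. Its polynomial is too large for practical use, and we report no experiments. The hard networks are in general position, but we do not show that they remain hard after random perturbation.

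It remains open whether wide inner layers and higher-dimensional observations can be handled. It is also open whether gradient training of privileged objectives can exploit the same covariance jumps.

# Appendix

## A Proof of Theorem 1

The assumptions remain true when $K$ is increased. We may therefore assume that $K\ge1/\varepsilon$ and that $K$ exceeds any given constant depending on $L$. It suffices to obtain error and failure probability at most $1/K$.

The letter $C$ denotes a constant that depends only on $L$ and may change between occurrences. The constants $C_1,C_2,\dots$ are chosen in order, each large enough given the earlier ones.

Put $\Lambda=K^{2L+1}$. The maps $\Phi$ and $y^\ell$, $\ell\le L$, are $\Lambda$-bi-Lipschitz. Each $p_j$ is $\Lambda$-Lipschitz, and $|\nabla p_j|\ge1/\Lambda$ wherever no pre-activation vanishes. By (G1), this is the case $\mu$-almost everywhere.

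For a unit $j$ of a square layer $\ell$, the chain rule turns (1) into
$$u=\kappa_j|\nabla p_j|\,(Dy^\ell)^{-1}e_j,\tag{3}$$
where $e_j$ is the coordinate vector of $j$ within its layer. Every exact record satisfies $K^{-C}\le|u|\le K^C$.

### A.1 Geometry near one switch

Fix a record $\mathsf r_j(x)=(x,w,u,a)$ and write $f$ for its affine function. Let $\Phi_x$ be the affine map that agrees with $\Phi$ near $x$. Let $q$ be the signed distance to the hyperplane $\Phi_x(\{f=0\})$, with the sign chosen so that $q(\Phi(x))<0$.

**Lemma 1.** Suppose all units other than $j$ keep their signs on an open ball $O$ centered at $x$. Then, for $x'\in O$:

(a) $\Phi(x')=\Phi_x\big(x'+uf(x')_+\big)$.

(b) $f(x')$ and $q(\Phi(x'))$ have the same sign, and their absolute values agree within a factor $\Lambda^3$.

(c) If $\{f=0\}$ meets $O$, then $(D\Phi)^{-1}(D\Phi)^{-\top}$ takes constant values $G_{\rm near}$ and $G_{\rm far}$ on its two sides. Moreover $u=U(w,G_{\rm near},G_{\rm far})$ and $\|G_{\rm near}-G_{\rm far}\|\ge K^{-C}$.

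*Proof.* On $O$ all other units act linearly, and $p_j$ is affine. The output of unit $j$ exceeds its linear continuation from $x$ by
$$\kappa_j(-sp_j)_+=\kappa_j|\nabla p_j(x)|f_+ .$$
Multiplying by $\partial\Phi/\partial y_j$ gives (a).

Suppose $\{f=0\}$ meets $O$, and put $\lambda=1+w^\top u$. The matrix $I+uw^\top=D\Phi_{\rm near}^{-1}D\Phi_{\rm far}$ and its inverse have norm at most $\Lambda^2$, and $\lambda$ is an eigenvalue of it. If $\lambda$ were negative, the map $x'\mapsto x'+uf(x')_+$ would fold the far side onto the near side, contradicting injectivity. Hence $\lambda\in[\Lambda^{-2},\Lambda^2]$.

By (a), $f(\Phi_x^{-1}\Phi(x'))$ equals $f(x')$ on the near side and $\lambda f(x')$ on the far side. Also, $f\circ\Phi_x^{-1}$ is $q$ times a factor in $[1/\Lambda,\Lambda]$. This proves (b), including the case in which $O$ has no far side.

Finally,
$$G_{\rm near}=(I+uw^\top)G_{\rm far}(I+wu^\top).$$
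Writing $g=w^\top G_{\rm far}w$, we get $G_{\rm near}w=\lambda(G_{\rm far}w+gu)$ and $w^\top G_{\rm near}w=\lambda^2g$. Solving for $u$ gives (2).

The function $U$ is $K^C$-Lipschitz on unit vectors and symmetric matrices with spectrum in $[\Lambda^{-2}/2,2\Lambda^2]$. Since $U(w,G,G)=0$ and $|u|\ge K^{-C}$, the lower bound in (c) follows. ∎

### A.2 Returns of Brownian motion to a hyperplane

Block $k$ is the time interval $[k\Delta,(k+1)\Delta]$. Assume $N\Delta\in[\tau/2,\tau]$, and put
$$\rho=N^{1/16}\sqrt\Delta\le\sqrt\tau\,N^{-7/16}.$$

**Lemma 2.** There are absolute constants $c,C'>0$ such that the following holds with $\tau'=c\tau/d^3$ and $N\ge C'd^3$. Let $q$ be the signed distance to a hyperplane, and let $Z(\cdot)$ be a standard Brownian motion with $|q(Z(0))|\le\sqrt{\tau'}$. With probability at least $1/2$:

(i) at most $N^{5/8}$ indices $1\le k<N$ have $|q(Z(k\Delta))|\le\rho$;

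(ii) some $k<N$ has $q(Z(k\Delta))\ge\sqrt{\tau'}$;

(iii) there are $1\le k_1<\dots<k_d\le N-2$ such that $q(Z)<0$ throughout each block $k_i-1$ and $q(Z)>0$ throughout each block $k_i+1$. Moreover, the $d\times(d-1)$ matrix with columns $Z(k_{i+1}\Delta)-Z(k_i\Delta)$ has least singular value at least $\sqrt{\tau'}/(10d^{3/2})$.

*Proof.* The process $q(Z)$ is a one-dimensional Brownian motion. The count in (i) has mean at most $\sum_k\rho/\sqrt{k\Delta}\le2N^{9/16}$. By Markov's inequality, (i) fails with probability at most $2N^{-1/16}\le1/10$.

We may assume $\tau'\ge10\Delta$. Let $t_1$ be the first zero of $q(Z)$, and let $t_{i+1}$ be its first zero after $t_i+2\tau'$. For attempt $i$, define $k$ by $t_i\le(k-2)\Delta<t_i+\Delta$. Call the attempt *successful* if:

- $q(Z)<0$ on block $k-1$;
- $q(Z)>0$ on block $k+1$;
- $q(Z)\ge\sqrt{\tau'}$ at the first multiple of $\Delta$ after $t_i+\tau'$.

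Condition on the path up to $t_i$. Block $k-1$ starts between $\Delta$ and $2\Delta$ later. By scaling and compactness, the first two requirements have probability bounded below by an absolute constant. The third then follows if an independent Gaussian increment of variance at least $\tau'/2$ exceeds $\sqrt{\tau'}$.

Thus each attempt succeeds with conditional probability at least an absolute constant, and it is decided before $t_{i+1}$. For a suitable $I=O(d)$, at least $d$ of the first $I$ attempts succeed with probability at least $9/10$.

By the reflection principle, each waiting time $t_1$ or $t_{i+1}-t_i-2\tau'$ exceeds a given $t$ with probability at most $\sqrt{2\tau'/t}$. Take $t=\tau/(8I)$. For small $c$, a union bound gives $t_I+2\tau'\le\tau/4$ with probability at least $9/10$. All attempts then lie inside the window. This proves (ii) and supplies the indices in (iii), with consecutive times at least $\tau'$ apart.

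These indices depend only on $q(Z)$, which is independent of the component of $Z$ parallel to the hyperplane. Given $q(Z)$, the parallel part of the matrix in (iii) is a standard Gaussian $(d-1)\times(d-1)$ matrix whose columns are multiplied by factors of at least $\sqrt{\tau'}$.

In a standard Gaussian square matrix, the distance from a column to the span of the others is distributed as $|\mathcal N(0,1)|$. All these distances exceed $1/(10d)$ with probability at least $9/10$. The inverse then has Frobenius norm at most $10d^{3/2}$, which gives the singular value bound. The four failure probabilities sum to less than $1/2$. ∎

### A.3 Correctness of Algorithm 1

The *balance* of unit $j$ is $\min\{\mu(p_j>0),\mu(p_j<0)\}$. Given $\pi,\gamma,\delta\in(0,1)$, set
$$\chi=K^{-C_1},\qquad M=\Big\lceil\frac{K^{C_2}}{\pi\sqrt\tau}\Big\rceil,\qquad\tau=(\pi K^{-C_3})^{10},\qquad N=\Big\lceil\Big(\frac K{\pi\gamma\delta}\Big)^{C_4}\Big\rceil.\tag{4}$$
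Note that $M$ and $\tau$ do not depend on $\gamma$ or $\delta$.

**Lemma 3.** Let $T\ge N^3$, and run Algorithm 1 on $M$ independent series. Outside an event of probability $CK^{-2}$, the following holds whenever all starting points have $\min_i|p_i|\ge\gamma$.

(a) Every output is within $\delta$ of $\mathsf r_j(X_1)$ for some unit $j$.

(b) Every unit of balance at least $\pi$ occurs in this way.

*Proof.* **Removing the drift.** Compare the law of the $M$ windows with their law when all $A_t=I$. By the chain rule, the Kullback–Leibler divergence of the latter from the former is at most
$$M\cdot\tau T\cdot\frac T2\Big(\frac KT\Big)^2\big(\mathbb E|Z_1|^2+d\tau\big)\le K^CM\tau\le K^{-4}.$$
By Pinsker's inequality we may assume, at a cost of $K^{-2}$ in probability, that each latent window consists of samples of a Brownian motion $Z(\cdot)$ started at $\Phi(X_1)$.

**Good windows.** Call a window *good* if:

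1. at most one unit has $|p_i(X_1)|\le\Lambda^2\tau^{2/5}$;
2. $|Z(t)-Z(0)|<\tau^{2/5}$ throughout;
3. the oscillation of $Z$ over any three consecutive blocks is at most $\rho$;
4. on each block, the analogue of $G_k$ computed from $Z$ is within $N^{-1/8}$ of $I$.

The respective failure probabilities for one window are at most
$$K^C\tau^{3/5},\qquad K^C\tau^{4/5},\qquad 2dN\exp\!\big(-N^{1/8}/(24d)\big),\qquad \frac{d(d+1)N^{5/4}}{\lfloor\tau T/N\rfloor}.$$
These follow from (G1), Doob's inequality with eighth moments, the reflection principle and Chebyshev's inequality. We have $M\tau^{3/5}\le2K^{C_2-C_3}$ and $T\ge N^3$. For large $C_3$ and $C_4$, all $M$ windows are therefore good with probability at least $1-K^{-2}$.

In a good window, $X$ stays in the open ball $O$ of radius $\Lambda\tau^{2/5}$ around $X_1$. If no unit meets the inequality in condition 1, then $\Phi$ is affine on $O$. All $G_k$ are then within $\Lambda^2N^{-1/8}$ of one matrix, and there are no flags.

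Otherwise Lemma 1 applies to the unique such unit $j$. On a block where $q(Z)$ has no zero, $X$ is an affine function of $Z$. Hence $G_k$ is within $\Lambda^2N^{-1/8}<\chi/4$ of $G_{\rm near}$ or $G_{\rm far}$, according to the side. Choose $C_1$ so that the gap in Lemma 1(c) is at least $2\chi$. Two facts follow.

- If $k$ is flagged, then $q(Z)$ vanishes somewhere in blocks $k-1,k,k+1$. Thus $|q(Z(k\Delta))|\le\rho$ and $|f(\xi_k)|\le\Lambda^3\rho$.
- If blocks $k-1$ and $k+1$ lie strictly on opposite sides, then $k$ is flagged.

**Proof of (a).** Suppose a good window passes step 2. Then
$$w^\top Hw\le\sum_{k\text{ flagged}}f(\xi_k)^2\le\Lambda^6\tau N^{-1/4}.$$
The component of $w$ orthogonal to $\hat w$ has squared norm at most $w^\top Hw/\omega^2$. Also $|f(\bar\xi)|\le\Lambda^3\rho$. For one choice of the sign of $\hat w$, therefore,
$$|\hat w-w|+\sup_O|\hat f-f|\le K^CN^{-1/8}.\tag{5}$$
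Since $f(X_1)\le-\gamma/\Lambda$, this is the sign chosen in step 3 when $C_4$ is large.

The same margin, Lemma 1(b) and condition 3 put all of block $0$ on the near side. If step 3 is passed, then $f(\xi_{k^*})\ge\omega/2$, which puts all of block $k^*$ on the far side. By Lemma 1(c), (5) and the Lipschitz bound for $U$, the output is within $K^CN^{-1/8}\le\delta$ of $\mathsf r_j(X_1)$.

**Proof of (b).** Let $j$ have balance at least $\pi$. Condition (I), applied to $p_j/\Lambda$, gives
$$\mu\big(|p_j|\le\Lambda^{-2}\sqrt{\tau'}\big)\ge K^{-C}\pi\sqrt\tau .$$
At such a starting point, the function $q$ associated with $j$ satisfies $|q(Z(0))|\le\sqrt{\tau'}$. The event of Lemma 2 then has conditional probability at least $1/2$. For large $C_2$, with probability at least $1-K^{-2}$, each such unit has a window in which both events occur.

Consider this window and suppose it is good. Its distinguished unit is $j$. By (i), there are at most $N^{5/8}$ flags. By (iii), $k_1,\dots,k_d$ are flagged.

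Lemma 1(a) gives $|\xi_{k_i}-\Phi_x^{-1}Z(k_i\Delta)|\le K^C\rho$, where $x=X_1$. The matrix $E$ with columns $\xi_{k_{i+1}}-\xi_{k_i}$ thus has least singular value at least
$$\frac{\sqrt{\tau'}}{10\Lambda d^{3/2}}-K^C\rho\ge2\omega ,$$
for large $C_1$ and $C_4$. Since $H\succeq EE^\top/4$, step 2 is passed.

By (ii) and Lemma 1(b), some $\xi_k$ has $f(\xi_k)\ge\Lambda^{-3}\sqrt{\tau'}\ge2\omega$. By (5), step 3 is passed too. ∎

### A.4 Peeling with exact records

We now choose the parameters of Algorithm 2. Put $\pi_{L+1}=K^{-C_5}$. Working downward in $\ell$, let $M_\ell$ be given by (4) with $\pi=\pi_\ell$, and put
$$\pi_{\ell-1}=\frac{K^{-3}}{M_\ell+\dots+M_{L+1}}\le\pi_\ell .$$
With $\bar M=\sum_\ell M_\ell$, set
$$B=K^2\bar M,\qquad\gamma=(K^{C_6}\bar M)^{-2},\qquad\Gamma=(KB)^{C_7},\qquad\delta=\gamma^3/\Gamma .$$
List $\ell$ is computed with the parameters (4) for $(\pi_\ell,\gamma,\delta)$. For fixed $L$, all these quantities and their inverses are bounded by a fixed power of $K$. In the rest of the proof, $C$ does not depend on $C_5$, $C_6$ or $C_7$.

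Call a unit of layer $\ell$ *common* if its balance is at least $\pi_\ell$, and *rare* otherwise. Let $\Omega_\ell$ be the open set on which every rare unit of layers $1,\dots,\ell$ strictly has its more likely sign. Put $\Omega_0=\mathbb R^d$.

Call $x$ *regular* if $|x|\le B$ and if all pre-activations and all derivatives in (G2) have absolute value at least $\gamma$ at $x$.

An *$\ell$-chart* is a $K^C$-bi-Lipschitz map $F$ with $|F(0)|\le K^C$ such that
$$F=Py^\ell+c\quad\text{on }\Omega_\ell,\qquad\|P\|,\|P^{-1}\|,|c|\le K^C .$$
The identity is a $0$-chart. The constant $C$ may increase with $\ell$.

**Lemma 4.** Let $1\le\ell\le L$ and let $F$ be an $(\ell-1)$-chart. Consider exact records at regular points of $\Omega_{\ell-1}$, transported by $F$.

(a) Let $\mathsf r$ belong to a unit $i$ of layer $\ell$, and let $\mathsf r'$ belong to any unit $j$. If $j\ne i$ is in layer $\ell$, then $\mathrm{cp}(\mathsf r,\mathsf r')=0$. Otherwise $\mathrm{cp}(\mathsf r,\mathsf r')\ge\gamma K^{-C}$.

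(b) Let $S$ contain one record for each unit in a subset of layer $\ell$ that includes all its common units. Then $R_S$ is $K^C$-bi-Lipschitz and $R_S\circ F$ is an $\ell$-chart. Moreover, $|f_{\mathsf r}(F(x'))|\ge\gamma/\Lambda$ for all $\mathsf r\in S$ and all regular $x'\in\Omega_{\ell-1}$.

*Proof.* Put $Q=PW_\ell^{-1}$, and define affine coordinates $t=t(\xi)$ by $\xi=Q(t-b_\ell)+c$. On $\Omega_{\ell-1}$ we have $t(F(x))=p^\ell(x)$ and $DF=Q\,Dp^\ell$.

Suppose $\mathsf r$ was taken at $x$, where unit $i$ has sign $s$ and slope $\sigma_i\in\{1,\alpha_i\}$. By (1) and (3), its transport has
$$w=-\frac{s\,Q^{-\top}e_i}{|\nabla p_i(x)|},\qquad u=\frac{\kappa_i|\nabla p_i(x)|}{\sigma_i}\,Qe_i,\qquad f_{\mathsf r}(\xi)=-\frac{s\,t_i(\xi)}{|\nabla p_i(x)|}.\tag{6}$$
The directions of $w$ and $u$ do not depend on $x$. This proves (a) for $j$ in layer $\ell$, including $j=i$.

Now suppose $\mathsf r'$ was taken at $x'$. If $j$ is in a later layer, then $w'^\top u$ is a multiple of
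$$\nabla p_j(x')^\top Dy^\ell(x')^{-1}e_i=\frac{\partial p_j}{\partial y_i}(x').$$
If $j$ is in an earlier layer $\ell'$, then $w^\top u'$ is a multiple of
$$e_i^\top Dp^\ell(x')\,Dy^{\ell'}(x')^{-1}e_j=\frac{\partial p_i}{\partial y_j}(x').$$
In both cases the multiplier has absolute value at least $K^{-C}$. Regularity of $x'$ completes (a).

By (6), $R_S$ acts separately on each coordinate $t_i$. For a selected unit it sends
$$t_i\longmapsto t_i+\kappa_i(-st_i)_+/\sigma_i ,$$
which is the activation of unit $i$ applied to $t_i$, divided by $\sigma_i$. It leaves the other coordinates unchanged. Thus $R_S$ is $K^C$-bi-Lipschitz and $|R_S(0)|\le K^C$.

An unselected unit is rare. On $\Omega_\ell$ it satisfies $p_i=y_i/\sigma_i$, where $\sigma_i$ is the slope on its more likely side. Hence, on $\Omega_\ell$,
$$R_S\circ F=Q\big(\operatorname{diag}(\sigma_i)^{-1}y^\ell-b_\ell\big)+c .$$
The last assertion of (b) follows from (6). ∎

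### A.5 Completing the proof

Take $T\ge N^3$ for every list. With probability at least $1-CK^{-2}$, the following hold together.

- All $\bar M$ starting points are regular. By Assumption 3, this fails with probability at most $\bar M(K^4/B^4+K^C\sqrt\gamma)$.
- All starting points used for list $\ell$ lie in $\Omega_{\ell-1}$. This is a union bound using the definition of the $\pi_\ell$.
- Both conclusions of Lemma 3 hold for every list.

We work on this event.

**The correct branch.** At stage $\ell$, choose a seed that belongs to layer $\ell$ if $\mathcal L_\ell$ has one. Otherwise choose $S_\ell=\emptyset$; in that case the layer has no common unit.

We claim by induction that, after stage $\ell$, there is an $\ell$-chart $F_\ell$ with two properties:

- the computed map is within $\delta(KB)^C$ of $F_\ell$ on $\{|x|\le B\}$;
- every record in a later list is within $\delta(KB)^C$ of the corresponding exact record transported by $F_\ell$.

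For $\ell=0$ this is Lemma 3. Suppose it holds for $\ell-1$. All entries of the exact transported records are at most $K^CB$. For large $C_7$, the computed couplings therefore have error below $\gamma^2/2$. For large $C_6$, the nonzero couplings in Lemma 4(a) are at least $2\gamma^2$.

The scan thus selects exactly one record for each unit of layer $\ell$ that occurs in $\mathcal L_\ell$, and no other records. Let $S$ be the corresponding set of exact records. By Lemma 4(b), $F_\ell=R_S\circ F_{\ell-1}$ is an $\ell$-chart.

The map $R_S$ involves at most $d$ records. On the relevant bounded sets, its value is a $(KB)^C$-Lipschitz function of these records and of its argument. Its Jacobian is
$$I+\sum_{\mathsf r\in S}u_{\mathsf r}w_{\mathsf r}^\top\mathbf 1\{f_{\mathsf r}>0\}.$$
At the base point of any later record, the margin in Lemma 4(b) makes the computed and exact indicators agree. The inverse of the exact Jacobian has norm at most $K^C$. The transport step therefore multiplies errors by at most $(KB)^C$. There are only $L$ steps, so the claim follows.

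**The last layer.** On $\Omega_L$, the vector $y^L$ and each pre-activation $p_j$ of layer $L+1$ are affine functions of $F_L$. Each common unit $j$ of this layer has a record in $\mathcal L_{L+1}$, taken at some $x$. Comparing values and gradients at $x$ shows that its exact transport satisfies
$$f_{\mathsf r}\circ F_L=-s\,p_j/|\nabla p_j(x)|\quad\text{on }\Omega_L .$$
Also $(p_j)_+=(-sp_j)_++\mathbf 1\{s=1\}p_j$. For a rare unit, $(p_j)_+$ equals either $0$ or $p_j$ throughout $\Omega_{L+1}$.

Let $\psi^*$ consist of $1$, $F_L$ and one exact feature $(f_{\mathsf r}\circ F_L)_+$ for each common unit. We have shown that
$$\Phi=\Theta\psi^*\quad\text{on }\Omega_{L+1},\qquad\|\Theta\|\le K^C .$$
On all of $\mathbb R^d$ we have $|\Phi(x)|+|\psi^*(x)|\le K^C(1+|x|)$.

For $|x|\le B$, the corresponding coordinates of $\psi$ are not clipped and lie within $\delta(KB)^C$ of $\psi^*$. Extend $\Theta$ by zeros to the other coordinates. By Cauchy–Schwarz and the fourth moment bound,
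$$\mathbb E|\Phi(X_1)-\Theta\psi(X_1)|^2\le K^C\mu\big(\Omega_{L+1}^c\cup\{|x|>B\}\big)^{1/2}+\delta^2(KB)^C .$$
The probability on the right is at most $K^C\pi_{L+1}$, since $B\ge1/\pi_{L+1}$. For large $C_5$ and $C_7$, the whole bound is at most $K^{-4}$. This proves the second assertion of the theorem. It also shows that $v=\Theta^\top\theta$ satisfies $|v|\le\Gamma$ and has excess risk at most $K^{-2}$.

**Regression.** There are at most $(\bar M+1)^L$ branches. Each has at most $1+d+\bar M$ features, all bounded by $\Gamma$, and $\mathbb EY^2\le K^C$.

Up to a term common to all predictors, the empirical loss is $v^\top\hat\Sigma v-2v^\top\hat g$. Here $\hat\Sigma$ and $\hat g$ are the sample means of $\psi\psi^\top$ and $Y\psi$. With $m'$ fresh pairs, their entries have variance at most $K^C\Gamma^4/m'$.

Take $m'$ to be a large enough fixed power of $K$. By Chebyshev's inequality and a union bound, with probability at least $1-K^{-2}$ this loss is within $K^{-2}$ of its expectation for all branches and all $|v|\le\Gamma$. The minimizer then has excess risk at most $3K^{-2}\le1/K$. The total failure probability is at most $CK^{-2}\le1/K$.

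Computing the matrices $G_k$ takes $T$ times a fixed power of $K$ operations. All other steps take a fixed power of $K$. Eigenvectors, square roots and the convex least-squares problems need only inverse-polynomial accuracy, which can be reached in polynomial time. ∎

## B Isoperimetry and general position

**Condition (I).** Suppose $\mu$ has Cheeger constant $\iota$, so that every Borel set $A$ has boundary measure at least $\iota\min\{\mu(A),1-\mu(A)\}$. Let $f$ be 1-Lipschitz, and put $b=\min\{\mu(f\ge0),\mu(f\le0)\}$.

If $\mu(|f|\le r)<b/2$, then $t\mapsto\mu(f\le t)$ stays in $[b/2,1-b/2]$ on $[-r,r]$. Its derivative there is at least $\iota b/2$ almost everywhere, so $\mu(|f|\le r)\ge\iota rb$. In either case, (I) holds with constant $\max(2,1/\iota)$.

Log-concave laws satisfy $\iota\ge c\,(\mathbb E|X_1-\mathbb EX_1|^2)^{-1/2}$ for an absolute $c>0$ (Bobkov, 1999). For the standard Gaussian, $\iota$ is an absolute constant.

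**Proof of Proposition 1.** Fix $x$. Integrating over the bias of unit $i$ gives $\Pr(|p_i(x)|\le r)\le2r/\eta$.

For $i\neq j$, suppose the layer of $j$ is not earlier than that of $i$. Then $p_i$ does not depend on the bias of $j$. Integrating over that bias first gives
$$\Pr(|p_i(x)|\le r,\ |p_j(x)|\le r)\le(2r/\eta)^2 .$$

If $j$ is in layer $\ell$ and $i$ is earlier, then $\partial p_j/\partial y_i$ is the inner product of row $j$ of $W_\ell$ with $\partial y^{\ell-1}/\partial y_i$. The latter vector is independent of that row. Under Assumption 2 it has a coordinate of absolute value at least $K^{-2L}/\sqrt d$. Integrating over the matching entry of the row gives
$$\Pr\big(\text{Assumption 2 holds},\ |\partial p_j/\partial y_i|\le r\big)\le2\sqrt d\,K^{2L}r/\eta .$$

For each inequality in (G1) and (G2), divide its left side by the power of $r$ on its right side. Sum these ratios over all units, pairs of units and $r\in\{1,\frac12,\frac14,\dots\}$, and call the sum $\Xi$. By Fubini's theorem, the expectation of $\Xi$ on the event that Assumption 2 holds is at most
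$$K^C\eta^{-2}\sum_{k\ge0}2^{-k/2}.$$
Rounding $r$ up to a power of two shows that (G1) and (G2) hold with constant $3\Xi$. Markov's inequality finishes the proof. ∎

## C Proof of Theorem 2

The CLWE problem in dimension $k$ has a secret $v$, uniform on the unit sphere. A sample is a pair $(\xi,\zeta)$ with
$$\xi\sim\mathcal N(0,I_k),\qquad\zeta=\nu_0v^\top\xi+e\bmod1,\qquad e\sim\mathcal N(0,\eta^2).$$
The task is to distinguish such samples from *null* samples, in which $\zeta$ is uniform and independent of $\xi$. We use the following result of Bruna et al. (2021, Corollary 3.2), in the form stated by Li et al. (2024).

> If $\nu_0\ge2\sqrt k$ and both $\nu_0$ and $1/\eta$ are polynomial in $k$, then a polynomial-time distinguisher with non-negligible advantage yields a polynomial-time quantum algorithm for GapSVP within a polynomial factor.

**The systems.** Put $k=d-1$ and write $x=(\bar x,x^{(d)})\in\mathbb R^k\times\mathbb R$. Set
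$$\nu_0=2\sqrt d,\qquad\nu=\nu_0\sqrt T,\qquad J=\lceil\nu\sqrt d\,\rceil .$$
Let $\varphi(t)=4\operatorname{dist}(t,\mathbb Z)$ and $\varphi_J(t)=\varphi(t)\mathbf 1\{|t|\le J\}$. For a unit vector $v\in\mathbb R^k$, define
$$\Phi_v(x)=\big(\bar x,\ x^{(d)}+\varphi_J(\nu v^\top\bar x)\big).$$
Take $X_1\sim\mathcal N(0,I_d)$, $A_t=I$, $\beta=e_d$ and $\epsilon_Y\sim\mathcal N(0,1)$. Then $h(x)=x^{(d)}+\varphi_J(\nu v^\top\bar x)$.

The function $\varphi_J(\nu v^\top\bar x)$ is a linear combination of the $n=4J+1$ units $(v^\top\bar x-j/(2\nu))_+$, $|j|\le2J$. Its coefficients have absolute value $4\nu$ or $8\nu$, and the bias vector has norm at most $\sqrt n(\sqrt d+1)$. Both $\Phi_v$ and its inverse, which subtracts the same wave, are $(1+4\nu)$-Lipschitz.

Each unit has $\mu(|p_j|\le r)\le r$. For two distinct units, the event $\{|p_i|\le r,|p_j|\le r\}$ is empty if $r<1/(4\nu)$. Otherwise it has probability at most $r\le2\sqrt\nu\,r^{3/2}$. Condition (G2) is vacuous since $L=0$, and (I) holds by Appendix B. Thus Assumptions 1–3 hold with $K=O(d\sqrt T)$.

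**Simulating a series.** Take $2T-1$ samples $(\xi_i,\zeta_i)$. For $t=1,\dots,T$, put
$$\bar X_t=\frac1{\sqrt T}\sum_{i<T+t}\xi_i,\qquad\tilde\varphi_t=\varphi\Big(\sum_{i<T+t}\zeta_i\Big).$$
Then $\bar X_1$ is standard Gaussian, and the increments of $\bar X_t$ are independent $\mathcal N(0,I/T)$. Using fresh independent Gaussian variables, draw $X_1^{(d)}\sim\mathcal N(0,1)$ and set
$$X_{t+1}^{(d)}=X_t^{(d)}-(\tilde\varphi_{t+1}-\tilde\varphi_t)+\mathcal N(0,1/T),\qquad Y=X_T^{(d)}+\tilde\varphi_T+\mathcal N(0,1).\tag{7}$$
If $\tilde\varphi_t$ were replaced by $\varphi_J(\nu v^\top\bar X_t)$, this would generate exactly the system with representation $\Phi_v$.

Suppose the input consists of CLWE samples, and put $\varphi_t=\varphi(\nu v^\top\bar X_t)$. Modulo $1$,
$$\sum_{i<T+t}\zeta_i=\nu v^\top\bar X_t+\sum_{i<T+t}e_i .$$
Since $\varphi$ is 1-periodic and 4-Lipschitz, $\mathbb E(\tilde\varphi_t-\varphi_t)^2\le32T\eta^2$.

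Condition on all $\xi_i$ and $e_i$. Replacing $\tilde\varphi_t$ by $\varphi_t$ in (7) only shifts Gaussian means. The expected Kullback–Leibler divergence between the two conditional laws is therefore $O(T^3\eta^2)$.

Moreover, $\varphi_t=\varphi_J(\nu v^\top\bar X_t)$ unless $|v^\top\bar X_t|>\sqrt d$, which has probability at most $2e^{-d/4}$. Thus $m$ simulated series are within total variation distance
$$O\big(\eta\sqrt{mT^3}\big)+2mTe^{-d/4}$$
of $m$ true series.

**The distinguisher.** Suppose a polynomial-time learner as in the theorem exists, and that it uses $m=\mathrm{poly}(d)$ series. Choose $\eta=1/(d\sqrt{mT^3})$, so that the distance above is $o(1)$. This choice does not affect the family of systems.

Run the learner on simulated series, stopping it if it exceeds its time bound. Let $g(x)$ be $\hat h(x)-x^{(d)}$ clipped to $[0,2]$, with $g(x)=0$ if no value is produced in time. On $d$ further simulated series, compute the average of $(g(X_1)-\tilde\varphi_1)^2$. Answer "CLWE" if it is below $0.3$.

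With CLWE input, the learner achieves $\mathcal E(\hat h)\le1/4$ with probability at least $2/3-o(1)$. Clipping does not increase the error. The conditional mean of the test statistic is then at most $1/4+o(1)$.

With null input, $\tilde\varphi_1$ is uniform on $[0,2]$ and independent of $X_1$. The conditional mean is then at least $1/3$ for every $g$.

By Hoeffding's inequality, the distinguisher has advantage at least $2/3-o(1)$. This contradicts the lattice assumption. ∎
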